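# THE EVALUATION COMPLEXITY OF DC PROGRAMMING IN NORMED SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many evaluations of two convex 1-Lipschitz functions $f$ and $g$ are needed to minimize $f-g$ within $\varepsilon$ on a convex body $D$. For Lipschitz programming the answer is the packing number $P(D,\varepsilon)$, up to constants. We give a deterministic derivative-free algorithm that, for every $\eta>0$, uses at most $C\,P(D,\varepsilon/C)^{1/2+\eta}$ exact function values. The constant $C$ depends on $\eta$ but not on the dimension, the domain or the norm. For norms of type $p>1$ we prove the lower bound $C^{-1}P(D,C\varepsilon)^{1/2-\eta}$ on every domain, even for randomized first-order methods, with $C$ depending also on $p$ and the type constant. Using a recent counterexample to entropy duality, we show that the type assumption is necessary in families of spaces closed under subspaces and quotients. We also obtain duality of metric entropy with every exponent larger than one in spaces of type $p>1$. Only evaluations are counted, not arithmetic operations.

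**Key words:** DC programming, Lipschitz programming, derivative-free optimization, oracle complexity, metric entropy.

**Mathematics Subject Classification:** 90C26, 90C56, 90C60, 46B06.

## 1 Introduction

Difference of convex (DC) programming and Lipschitz programming are two of the main frameworks of deterministic global optimization [9]. A DC program with Lipschitz components belongs to both, so it is natural to ask how much is gained by using the convexity of the components.

Ferrer, Bagirov and Beliakov [8] compared the two approaches experimentally. Their derivative-free method DCECAM builds a saw-tooth underestimate of the first component and evaluates the second at the local minima of that underestimate. On most of their test problems it made fewer function calls than a prismatical DC solver. In this paper we settle the corresponding worst-case comparison, domain by domain, for a large class of norms. Cutting angles come from a polyhedral distance, so we do not restrict ourselves to Euclidean geometry.

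Let $P(D,\varepsilon)$ be the largest number of points of a convex body $D$ at mutual distances greater than $\varepsilon$. A 1-Lipschitz function can be minimized within $\varepsilon$ using $P(D,\varepsilon)$ values. Hiding a cone at one point of a packing shows that about $P(D,4\varepsilon)$ values are needed (see [4] for finer results). Let $Q(D,\varepsilon)$ be the number of values needed when the objective is $f-g$, where $f$ and $g$ are convex, 1-Lipschitz and separately available. We prove the following.

- **In every norm** (Theorem 6.1),
$$Q(D,\varepsilon)\le C\,P(D,\varepsilon/C)^{1/2+\eta},\qquad C=C(\eta).$$
- **In every norm of type $p>1$ with constant $\tau$**, for example in $\ell_q^n$ with $1<q<\infty$ (Theorem 7.1),
$$Q(D,\varepsilon)\ge C^{-1}P(D,C\varepsilon)^{1/2-\eta},\qquad C=C(\eta,p,\tau).$$
- **There is no intermediate behaviour** in a family of spaces closed under subspaces and quotients. If the family does not have a common type $p>1$, then no positive power of $P$ is a lower bound (Theorem 7.2, which relies on the preprint [12]).

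Square roots of this kind are known in polyhedral approximation, with constants that depend on the dimension. They go back to Dudley [7]. Naszódi, Nazarov and Ryabogin [11] obtained an affine invariant version with a factor $e^{O(n)}$. The closest earlier result is that of Arya, da Fonseca and Mount [3]: a convex body in $\mathbb R^n$ of width at least $\varepsilon$ can be approximated with $c_n\sqrt{\text{area}}/\varepsilon^{(n-1)/2}$ facets. For DC programs, Pirani [13] bounds the iterations of a cutting-plane method by a packing number that involves a curvature bound on the first component. We use neither volumes nor curvature. Our main tool combines a transportation problem with the fact that a convex function is nearly affine on most short segments.

The two bounds also have a consequence in convex geometry. Artstein, Milman and Szarek [1] proved duality of metric entropy in Euclidean space with exponent $2+\eta$. Together with Tomczak-Jaegermann [2] they extended it to spaces of type $p>1$, with an exponent depending on the space. Corollary 7.1 gives the exponent $1+\eta$ in all these spaces.

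Section 2 contains definitions and quoted results. The algorithm is described in Section 3 and analyzed in Section 4. Section 5 develops the packing estimates. Sections 6 and 7 prove the upper and lower bounds, and Section 8 discusses their scope.

## 2 Preliminaries

The space $\mathbb R^n$ carries a norm $\|\cdot\|$ with unit ball $B$. The polar of a set $A$ is $A^\circ$, and "symmetric" means symmetric about the origin. We consider the program
$$\begin{array}{rl}\text{minimize}& f(x)-g(x)\\ \text{subject to:}& x\in D.\end{array}\tag{1}$$
Here $f$ and $g$ are convex and 1-Lipschitz on $\mathbb R^n$, so their subgradients lie in $B^\circ$. The set $D$ is a convex body; a simplex is regarded inside its affine hull. We assume $0\in D$ and put $K=D-D\supset D$.

**Definition 2.1** *An algorithm knows $D$, $B$ and $\varepsilon$. It must return an $\varepsilon$-optimal point of (1) at which it has evaluated $f$.*

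- *$Q(D,\varepsilon)$ is the least worst-case number of values of $f$ and $g$ used by a deterministic algorithm.*
- *$Q'(D,\varepsilon)$ is the least worst-case number of queries used by a randomized algorithm that knows $g$, receives a value and a subgradient of $f$ at each query, and succeeds with probability at least $1/2$.*

Clearly $Q'\le Q$.

**Definition 2.2** *Let $V$ be a symmetric convex body. A set is $V$-separated if no difference of two distinct points of it lies in $V$. We write $P(A,V)$ for the largest size of a $V$-separated subset of $A$, and $P(A,t)=P(A,tB)$. We put*
$$h_D(t)=\log P(D,tB),\qquad h(t)=\log P(K,tB),\qquad h^*(t)=\log P(B^\circ,tK^\circ).$$

These three functions are nonincreasing and vanish for large $t$. The translates of a symmetric body $T$ by a maximal $T$-separated subset of $A$ cover $A$. Hence
$$P(A,V)\le P(A,T)\,P((A-A)\cap T,V)\le P(A,T)\,P(T,V).\tag{2}$$

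**Definition 2.3** *Consider pairs $(x_i,y_i)\in D\times B^\circ$, $i=1,\dots,m$.*

- *$\Pi(D,\varepsilon)$ is the largest $m$ for which one can have $\langle x_i-x_j,y_i-y_j\rangle\ge\varepsilon$ for all $i\ne j$.*
- *$S(D,\varepsilon)$ is the largest $m$ for which one can find reals $\lambda_i,\mu_i$ such that $\lambda_i+\mu_j-\langle x_i,y_j\rangle$ is zero for $i=j$ and at least $\varepsilon$ for $i\ne j$.*

The number $S$ is an affine variant of the convex separation of [2]. Adding the conditions for $(i,j)$ and $(j,i)$ gives the first inequality below, and $y_i-y_j\in2B^\circ$ gives the second:
$$S(D,\varepsilon)\le\Pi(D,\varepsilon)\le P(D,\varepsilon/3).\tag{3}$$
All these quantities are unchanged when $D$ and the accuracy are multiplied by the same factor.

If $D$ is symmetric, the *dual data* are the domain $B^\circ/2$ and the unit ball $K^\circ$. The map $(x,y)\mapsto(y/2,2x)$ shows that $S$ and $\Pi$ take the same values for the dual data.

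A norm has *type $p\in(1,2]$ with constant $\tau$* if $\mathbb E\|\sum\pm x_i\|^p\le\tau^p\sum\|x_i\|^p$ for all finite families of vectors, the signs being independent and uniform. The next three results are needed only in Section 7.

**Theorem 2.1** (Pisier [14, 16]) *For a family of finite-dimensional normed spaces the following are equivalent.*

1. *Its members have a common type $p>1$ with a common constant.*
2. *For some $m$, any $m$ vectors in the unit ball of any member have a signed sum of norm at most $m/2$.*
3. *For some $m$, no member has a subspace within Banach–Mazur distance 2 of $\ell_1^m$.*
4. *The K-convexity constants of the members, which equal those of their duals, are bounded.*

**Theorem 2.2** ([2, Theorem 5]) *Let $T$ be the unit ball of a norm. There is $\beta_0\ge1$, depending only on a bound for its K-convexity constant, such that every symmetric convex body $A$ satisfies*
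$$\log P(A,\beta_0T)\le\beta_0\log P(T^\circ,A^\circ),\qquad \log P(T^\circ,\beta_0A^\circ)\le\beta_0\log P(A,T).$$

**Theorem 2.3** (failure of entropy duality [12], in terms of packings) *For every $a\ge1$ there are symmetric convex bodies $K,B$ in some $\mathbb R^n$ with $\log P(K,aB)>a\log P(B^\circ,K^\circ)$.*

## 3 The proposed algorithm

As in [8], we build a model of $f$ and evaluate $g$ only at points determined by the model. The model is refined by a sandwich rule, a classical device in convex approximation [17].

A *cut at $x\in D$* is an affine function $\ell$ with slope in $B^\circ$ such that $\ell\le f$ on $D$ and $\ell(x)\ge f(x)-\varepsilon/8$. Given cuts $\ell_i$ at $x_i$ for $i\le k$, define
$$H_k(x)=\max_{i\le k}\ell_i(x),\qquad U_k(x)=\max_{y\in B^\circ}\ \min_{i\le k}\Big(\ell_i(x_i)+\frac\varepsilon8+\langle y,x-x_i\rangle\Big).\tag{4}$$
Taking $y\in\partial f(x)$ shows that $H_k\le f\le U_k$ on $D$.

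**Algorithm 3.1**

*Step 0. (Initialization)* Compute a cut at any point $x_1\in D$ and set $k=1$.

*Step 1. (Model of $f$)* While $\max_D(U_k-H_k)>\varepsilon/2$, compute a cut at a maximizer $x_{k+1}$ and increase $k$. Let $H$ be the final $H_k$.

*Step 2. (Test points)* Call $(v,w)$ *admissible* if $w\in B^\circ$ and $v$ minimizes $H-\langle w,\cdot\rangle$ on $D$. Choose an inclusion-maximal family of admissible pairs with $\langle v_i-v_j,w_i-w_j\rangle\ge\varepsilon/2$ for $i\ne j$.

*Step 3. (Output)* Evaluate $f$ and $g$ at all the points $v_i$ and return the best one.

In [8] the second component need not be Lipschitz. This case is covered by the *polytope variant*: $D$ is a polytope, $g$ is any continuous convex function on $D$, and Step 2 allows every $w\in\mathbb R^n$.

## 4 Convergence and implementation

### 4.1 Convergence

**Lemma 4.1** *The algorithm computes at most $1+2\Pi(D,\varepsilon/8)$ cuts.*

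**Proof.** For $j\ge2$ put
$$\gamma_j=(U_{j-1}-H_{j-1})(x_j)>\varepsilon/2,\qquad s_j=\ell_j(x_j)-H_{j-1}(x_j).$$
Let $y_j$ be the slope of $\ell_j$. Let $y_j'$ attain the maximum that defines $U_{j-1}(x_j)$. For $y=y_j'$, the minimum in (4) is an affine function $a_j$ with slope $y'_j$. It satisfies $a_j\le H_{j-1}+\gamma_j$ on $D$, with equality at $x_j$. It also satisfies $a_j(x_i)\le\ell_i(x_i)+\varepsilon/8$ for $i<j$. Therefore, for $2\le i<j$,
$$\begin{aligned}\langle x_j-x_i,y_j-y_i\rangle&=(\ell_j-\ell_i)(x_j)+(\ell_i-\ell_j)(x_i)\ge s_j-\varepsilon/8,\\ \langle x_j-x_i,y'_j-y'_i\rangle&=(a_j-a_i)(x_j)+(a_i-a_j)(x_i)\ge(\gamma_j-\gamma_i)+(\gamma_i-s_i-\varepsilon/8).\end{aligned}$$
By the first line, at most $\Pi(D,\varepsilon/8)$ indices have $s_j\ge\varepsilon/4$. By the second, at most $\Pi(D,\varepsilon/8)$ have $s_j<\varepsilon/4$. ∎

**Lemma 4.2** *The output is $\varepsilon$-optimal, and there are at most $\Pi(D,\varepsilon/2)$ test points. The same holds for the polytope variant, with the bound multiplied by the number of nonempty faces of $D$.*

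**Proof.** The first bound holds by definition. In the polytope variant, write $w_i=y_i+\nu_i$ with $y_i\in\partial H(v_i)\subset B^\circ$ and $\nu_i$ normal to $D$ at $v_i$. If $v_i$ and $v_j$ lie in the relative interior of the same face, then $\nu_i$ and $\nu_j$ vanish on $v_i-v_j$. So each face contributes at most $\Pi(D,\varepsilon/2)$ pairs.

Let $x^*$ solve (1). Let $a$ be an affine minorant of $g$ on $D$ whose slope $w$ is allowed in Step 2, and let $(v,w)$ be admissible. By maximality, $\langle v-v_i,w-w_i\rangle<\varepsilon/2$ for some $i$. Since $(v_i,w_i)$ is admissible,
$$(H-a)(v_i)\le(H-a)(v)+\langle v-v_i,w-w_i\rangle\le(H-a)(x^*)+\varepsilon/2.$$
As $H\le f\le H+\varepsilon/2$ on $D$, we get $\min_i(f-g)(v_i)\le f(x^*)-a(x^*)+\varepsilon$. In both variants $a(x^*)$ can be taken arbitrarily close to $g(x^*)$. ∎

### 4.2 Computing cuts without derivatives

Put $\theta=\varepsilon/64$. Choose points $z_0,z_1,\dots,z_d\in D$, each at distance greater than $\theta$ from the affine hull of its predecessors, for as long as this is possible. Every point of $D$ is then within $\theta$ of their affine hull $E$.

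Consider the averages of $r$ of these points, with repetitions allowed. Two different multisets give averages more than $\theta/r$ apart, as one sees from the last index at which their multiplicities differ. Hence
$$(d/r)^r\le\binom{d+r}{r}\le P(D,\theta/r)\qquad(r=1,2,\dots).\tag{5}$$

From now on we write $\Delta_z\phi(x)=\phi(x+z)+\phi(x-z)-2\phi(x)$. If $\phi$ is convex and 1-Lipschitz, this is nonnegative, convex and even in $z$, and 4-Lipschitz in $x$.

**Lemma 4.3** *A cut at any $x\in D$ can be computed from $O\big((d+1)\log(2+d\operatorname{diam}D/\varepsilon)\big)$ values of $f$, taken within distance $\varepsilon$ of $D$. The implied constant is absolute.*

**Proof.** Let $e_1,\dots,e_d$ be an Auerbach basis of $E-E$, so that the vectors and their coordinate functionals have norm one. If $d\ge1$, put $\sigma=\theta/(d(\operatorname{diam}D+3\theta))$. The quantity $\delta_r(z,\rho)=\Delta_{\rho e_r}f(z)/\rho$ lies in $[0,2]$ and satisfies
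$$\delta_r(z,\rho)=\tfrac12\delta_r(z-\tfrac\rho2e_r,\tfrac\rho2)+\delta_r(z,\tfrac\rho2)+\tfrac12\delta_r(z+\tfrac\rho2e_r,\tfrac\rho2).$$
So two new values let us halve the step, move the centre by at most $\rho/2$, and reduce $\delta_r$ by at least half.

Start at a point of $E$ within $\theta$ of $x$, with step $\theta/2$. For $r=1,\dots,d$, repeat this operation until $\delta_r\le\sigma/2$. Call the final step $\rho_r$, and begin the next direction with step $\sigma\rho_r/16$. After direction $r$ the centre moves by at most $\sigma\rho_r/8$ in total. Thus the final centre $z$ satisfies $\delta_r(z,\rho_r)\le\sigma$ for all $r$, and $\|z-x\|\le2\theta$.

Let $J_r$ be the interval between the backward and forward difference quotients of $f$ at $z$ in direction $e_r$ with step $\rho_r$. It has length at most $\sigma$, and it contains $\langle\xi,e_r\rangle$ for any $\xi\in\partial f(z)$. We can therefore choose $y\in B^\circ$ with $\langle y,e_r\rangle\in J_r$ for all $r$. Replacing $u\in D$ by a nearest point of $E$ gives $|\langle y-\xi,u-z\rangle|\le3\theta$. Hence
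$$\ell(u)=f(z)+\langle y,u-z\rangle-3\theta$$
is a minorant of $f$ on $D$, and $\ell(x)\ge f(x)-7\theta$. ∎

The three lemmas show that Algorithm 3.1 uses
$$O\big(\Pi(D,\varepsilon/8)\,(d+1)\log(2+d\operatorname{diam}D/\varepsilon)\big)\tag{6}$$
evaluations. It remains to estimate $\Pi$.

## 5 Packing estimates

We begin with a metric form of Ruzsa's triangle inequality [18].

**Lemma 5.1** *For all $t>0$, $\ h_D(t)\le h(t)\le2h_D(t/8)-h_D(t)$.*

**Proof.** The first inequality holds because $D\subset K$. Take $tB$-separated sets $\mathcal A\subset K$ and $\mathcal C\subset D$, and write each $a\in\mathcal A$ as $u_a-v_a$ with $u_a,v_a\in D$. Given $(a,c)\in\mathcal A\times\mathcal C$, round $u_a+c$ and $v_a+c$ to a maximal $(t/4)B$-separated subset of $2D$. If two pairs have the same roundings, then $\|a-a'\|\le t$, so $a=a'$, and then $c=c'$. Thus $P(K,t)P(D,t)\le P(D,t/8)^2$. ∎

The rest of this section holds for any two symmetric convex bodies $K$ and $B$. In particular it applies to the pair $(B^\circ,K^\circ)$, with $h^*$ in place of $h$. For $a\ge1$ let
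$$\omega_a(t)=\log P(K\cap tB,(t/a)B).$$

**Lemma 5.2** *For $t>0$ and $\rho>1$,*
$$\frac{\log a}{\log\rho}\,h(2t)\le\sum_{j\ge0}\omega_a(t\rho^j)\le\frac{\log6a}{\log\rho}\,h\Big(\frac t{2a\rho}\Big).$$

**Proof.** As in [1], we first note that
$$h(2s/a)-h(2s)\le\omega_a(s)\le h(s/(2a))-h(3s).$$
The left inequality is (2). For the right one, add a $3sB$-separated subset of $K$ to an $(s/a)B$-separated subset of $K\cap sB$. The sums lie in $2K$ and are $(s/a)B$-separated. Integrating against $ds/s$ gives
$$h(2t)\log a\le\int_{2t/a}^{2t}h\,\frac{ds}s\le\int_t^\infty\omega_a\frac{ds}s\le\int_{t/(2a)}^{3t}h\,\frac{ds}s\le h\Big(\frac t{2a}\Big)\log6a.$$
The function $\omega_a(s)=\log P(s^{-1}K\cap B,B/a)$ is nonincreasing. So $\log\rho$ times the sum lies between the integrals of $\omega_a\,ds/s$ over $[t,\infty)$ and over $[t/\rho,\infty)$. ∎

We now introduce a geometric mean of $K$ and $B$, and its counterpart for the polars:
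$$M=\bigcap_{t>0}(t^{-1}K+tB),\qquad M^*=\bigcap_{t>0}(t^{-1}B^\circ+tK^\circ).$$
Note that $s^{-1}K\cap sB\subset M$ for every $s>0$. For a parameter $b\ge40$ put
$$\kappa=\frac{\log(b/40)}{2\log b},\qquad\kappa'=\frac{\log24b}{2\log b}.$$
Both tend to $1/2$ as $b\to\infty$.

**Lemma 5.3** *For $s>0$, $\ \log P(M,sB)\le\kappa'\,h\big(s^2/(64b^2)\big)$.*

**Proof.** Let $r>0$. Every $z\in2M\cap brB$ can be written as $(16/r)u+(r/4)v$ with $u\in K$ and $v\in B$. Then $\|u\|\le br^2/8$. Moreover $\|z-z'\|>r$ implies $\|u-u'\|>r^2/32$. Hence
$$\log P(2M\cap brB,rB)\le\omega_{4b}(br^2/8).$$
By repeated use of (2), $\log P(M,sB)$ is at most the sum of these terms over $r=sb^j$, $j\ge0$. Now apply Lemma 5.2 with $a=4b$ and $\rho=b^2$. ∎

The next proposition is the main step for both the upper and the lower bound. Given any slopes, it places affine functions with these slopes so that half of them are nearly maximal on large sets.

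**Proposition 5.1** *Let $y_1,\dots,y_m\in B^\circ$. There are affine functions $\ell_i$ with slopes $y_i$ such that $\phi=\max_i\ell_i$ has the following property. For at least $m/2$ indices $i$ there is $u_i\in2K$ with $\phi(u_i)=\ell_i(u_i)$ for which the symmetric convex set*
$$G_i=\{z\in K\cap M:\ \Delta_z\phi(u_i)\le12\}$$
*satisfies*
$$\log P(G_i,B)\ge\kappa\,h(2b^2)-h(1/4)+h(1)-\log4.\tag{7}$$

**Proof.** *A random displacement.* For $j\ge1$ let $\alpha_j=1/(j(j+1))$. Let $W_j$ be uniform on a largest $40b^{2j-1}B$-separated subset of $K\cap b^{2j}B$. For large $j$ this set is a single point, which we take to be $0$. With the $W_j$ independent, put
$$Z=\sum_j\alpha_j^2b^{-j}W_j.$$
Since $b^{-j}W_j\in b^{-j}K\cap b^jB$ and $\sum\alpha_j^2\le1$, we have $Z\in K\cap M$.

The $j$th term has norm at most $\sigma_j=\alpha_j^2b^j$. From $\sigma_{j-1}\le9\sigma_j/b$ we get $\sum_{i<j}\sigma_i\le12\sigma_j/b$. If two outcomes of $(W_j)$ differ last at index $j$, the corresponding values of $Z$ are more than $(40-24)\sigma_j/b\ge4$ apart. So $Z$ is uniform on a $B$-separated set $\mathcal Z$. By Lemma 5.2,
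$$\log|\mathcal Z|=\sum_{j\ge1}\omega_{b/40}(b^{2j})\ge\kappa\,h(2b^2).\tag{8}$$

*A random centre.* Let $X_0$ be uniform on a largest $B$-separated subset of $K$, and let the $\xi_j$ be uniform on $[-1,1]$. Take these independent of each other and of the $W_j$. Put
$$X'=X_0+\sum_j\alpha_j\xi_jW_j\in2K.$$
Let $X$ be the point nearest to $X'$ in a fixed maximal $\frac12B$-separated subset of $2K$, with a fixed rule for ties. Then $\|X-X'\|\le1/2$, and $X$ takes at most $e^{h(1/4)}$ values. For fixed $(W_j,\xi_j)$, distinct values of $X_0$ give distinct values of $X$. Hence
$$\Pr(X=x,\ Z=z)\le e^{-h(1)}/|\mathcal Z|\quad\text{for all }x,z.\tag{9}$$

*Second differences.* Let $\phi$ be any convex 1-Lipschitz function. Since $\sum\alpha_j=1$, convexity gives
$$\Delta_Z\phi(X')\le\sum_j\alpha_j\,\Delta_{\alpha_jb^{-j}W_j}\phi(X').$$
Fix all variables except $\xi_j$. Then $\phi(X')=\psi(\xi_j)$, where $\psi$ is convex and $\alpha_jb^{2j}$-Lipschitz on $\mathbb R$. The $j$th second difference is $\Delta_{b^{-j}}\psi(\xi_j)$, and its mean is at most
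$$\frac12\int_{\mathbb R}\Delta_{b^{-j}}\psi=\frac{b^{-2j}}2\big(\psi'(+\infty)-\psi'(-\infty)\big)\le\alpha_j.$$
Thus $\mathbb E\,\Delta_Z\phi(X')\le1$ and $\mathbb E\,\Delta_Z\phi(X)\le3$. In particular $\Pr(\Delta_Z\phi(X)>12)\le1/4$.

Call a value $x$ of $X$ *rich* if at least $\frac14|\mathcal Z|e^{h(1)-h(1/4)}$ points $z\in\mathcal Z$ satisfy $\Delta_z\phi(x)\le12$. By (9), the probability that $X$ is not rich and $\Delta_Z\phi(X)\le12$ is at most $1/4$. So $X$ is rich with probability at least $1/2$. This holds for every $\phi$, and the law of $X$ does not depend on $\phi$.

*Transportation.* Among all couplings of $X$ with a uniform index $I\in\{1,\dots,m\}$, choose one that maximizes $\mathbb E\langle X,y_I\rangle$. This is a finite linear program. By complementary slackness there are numbers $c_i$ such that $\ell_i=\langle y_i,\cdot\rangle-c_i$ and $\phi=\max_i\ell_i$ satisfy $\phi(X)=\ell_I(X)$ almost surely. Since $I$ is uniform, at least $m/2$ indices $i$ have a rich point $u_i$ with $\phi(u_i)=\ell_i(u_i)$. For these indices, (8) gives (7). ∎

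## 6 The upper bound in an arbitrary norm

In Euclidean space, Minty's map $(x,y)\mapsto x+y$ turns a family counted by $\Pi$ into a separated set [10]. Proposition 5.1 supplies a substitute that works in every norm.

**Proposition 6.1** *For every $\eta>0$ there is $c=c(\eta)>0$ such that, for every norm, every $D$ and every $\varepsilon>0$,*
$$\log\Pi(D,\varepsilon)\le(\tfrac12+\eta)\,h_D(c\varepsilon)+\log8.$$

**Proof.** Take $m=\Pi(D,27)$ pairs $(x_i,y_i)$ as in Definition 2.3, and apply Proposition 5.1 to the $y_i$. For $z\in G_i$, the nonnegative numbers $(\phi-\ell_i)(u_i\pm z)$ add up to $\Delta_z\phi(u_i)\le12$. Hence $(\ell_i-\ell_j)(u_i+z)\ge-12$ for all $j$. For $i\neq j$, $z\in G_i$ and $z'\in G_j$, it follows that
$$\langle y_i-y_j,\ (x_i+u_i+z)-(x_j+u_j+z')\rangle\ge27-24=3.$$
So the sets $x_i+u_i+G_i\subset4K$ are at mutual distance at least $3/2$. There are at least $m/2$ of them, and $\log P(4K,B)=h(1/4)$. By (7),
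$$\log m\le2h(1/4)-h(1)-\kappa\,h(2b^2)+\log8.$$
Lemma 5.1 and scaling now give, for every $\sigma>0$,
$$\log\Pi(D,27\sigma)\le4h_D(\sigma/32)-(3+\kappa)\,h_D(2b^2\sigma)+\log8.\tag{10}$$

Choose $b$ with $\kappa\ge(1-\eta)/2$, and an integer $r$ with $(1+\eta/8)^r\ge2$. Put $t_i=(\varepsilon/3)(64b^2)^{-i}$, and define $c$ by $c\varepsilon=t_r$.

Suppose that $h_D(t_{i+1})\le(1+\eta/8)h_D(t_i)$ for some $0\le i<r$. Apply (10) with $\sigma=t_i/(2b^2)\le\varepsilon/27$. It bounds $\log\Pi(D,\varepsilon)$ by $(\frac12+\eta)h_D(t_i)+\log8$, which suffices. If there is no such $i$, then $h_D(t_0)\le\frac12h_D(t_r)$, and the claim follows from (3). ∎

**Theorem 6.1** *For every $\eta>0$ there is $C=C(\eta)$ with the following property. For every dimension, norm, convex body $D$ and $\varepsilon>0$, Algorithm 3.1 solves (1) within $\varepsilon$ using at most*
$$C\,P(D,\varepsilon/C)^{1/2+\eta}$$
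*function values. If $D$ is a polytope and $g$ is only continuous and convex on $D$, the polytope variant satisfies this bound multiplied by the number of nonempty faces of $D$.*

**Proof.** Fix an integer $r\ge3/\eta$, and write $P=P(D,\varepsilon/C)$ with $C$ large. Proposition 6.1 gives $\Pi(D,\varepsilon/8)\le8P^{1/2+\eta/3}$. Inequality (5) gives $d\le rP^{\eta/3}$. Packing a longest segment of $D$ gives $\operatorname{diam}D/\varepsilon\le P$, so the logarithm in (6) is $O_\eta(P^{\eta/3})$. Substitute these estimates in (6). The statement for polytopes follows in the same way from Lemma 4.2. ∎

## 7 Lower bounds

**Lemma 7.1** *In every norm, $Q'(D,\varepsilon)\ge S(D,2\varepsilon)/2$.*

**Proof.** Let $m=S(D,2\varepsilon)$. We may assume $m\ge2$. With the data of Definition 2.3, put
$$\ell_j=\langle\cdot,y_j\rangle-\mu_j,\qquad g=\max_j\ell_j,\qquad f_i=\max_{j\ne i}\ell_j.$$
Then $(f_i-g)(x_i)\le-2\varepsilon$. Let $\iota(x)$ be the least index attaining the maximum in $g(x)$. If $\iota(x)\ne i$, then $f_i(x)=g(x)$, so $x$ is not $\varepsilon$-optimal for $f_i-g$. In that case the oracle for $f_i$ may answer $(g(x),y_{\iota(x)})$.

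Fix the random choices of an algorithm and give it these answers. Its queries produce at most $Q'$ indices $\iota(x)$, and it fails on $f_i-g$ for every other $i$. Averaging over $i$ gives $Q'/m\ge1/2$. ∎

### 7.1 Norms of type $p>1$

In this subsection the norm has type $p>1$ with constant $\tau$. We bound $S$ in one way when $h_D$ grows quickly, and in another when it grows slowly. The first argument follows the use of Maurey's lemma in [2, 6].

**Lemma 7.2** *There is $q=q(p,\tau)$ such that, for all $t>0$,*
$$\log S(D,t/4)\ge\frac{h_D(t)-h_D(2t)}q-\log8.$$

**Proof.** Some ball of radius $2t$ contains a $tB$-separated set $\mathcal X\subset D$ of size $m\ge e^{h_D(t)-h_D(2t)}$. By Maurey's lemma [15], a convex combination of points of this ball lies within $4\tau tq^{1/p-1}$ of an average of $q$ of those points. Choose $q$ so that this distance is at most $t/4$.

Put $s=\lfloor(m/2)^{1/q}\rfloor$. If $s\le1$ the claim is trivial. Otherwise draw $s$ independent uniform points of $\mathcal X$. A ball of radius $t/2$ contains at most one point of $\mathcal X$. So at most $s^q\le m/2$ points of $\mathcal X$ lie within $t/4$ of the convex hull of $s-1$ given points of $\mathcal X$.

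Hence, in some outcome, at least $s/2\ge m^{1/q}/8$ of the drawn points $x_j$ are farther than $t/4$ from the convex hull of the others. Separate each of them from that hull by a functional $y_j\in B^\circ$, and take $\lambda_j=0$ and $\mu_j=\langle x_j,y_j\rangle$. ∎

The next lemma adapts the known fact that real interpolation preserves nontrivial type [5].

**Lemma 7.3** *There is $\beta=\beta(p,\tau)\ge1$ such that $h^*(\beta t)\le\beta h(t)$ for all $t>0$, and every symmetric convex body $V$ satisfies*
$$\log P(V^\circ,\beta M)\le\beta\log P(M^*,V).\tag{11}$$
*Inequality (11) also holds with $M$ and $M^*$ interchanged.*

**Proof.** The first claim follows from Theorems 2.1 and 2.2 applied to $B$. For (11), let $T$ be the closure of the set of finite sums $\sum_{j\in\mathbb Z}x_j$ with
$$\sum_j2^{-jp}\|x_j\|^p\le1,\qquad x_j\in2^{1-j}K.\tag{12}$$
This is a symmetric convex set. A single term with $t\le2^j<2t$ shows that $tB\cap t^{-1}K\subset T$ for every $t>0$. Taking polars gives $T^\circ\subset M^*$. Splitting a sum into its terms with $2^j\le t$ and those with $2^j>t$ gives $T\subset2tB+4t^{-1}K$. Hence $T\subset4M$.

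Choose $m$ with $\tau m^{1/p}\le m/4$. Let $x^1,\dots,x^m$ have representations (12), and put $w_j=\sum_i\pm x^i_j$, with the same signs for all $j$. By the type inequality, some choice of signs gives $\sum_j2^{-jp}\|w_j\|^p\le\tau^pm$. Also $w_j\in m2^{1-j}K$. The sequence $x_j=(2/m)w_{j+1}$ therefore satisfies (12), so $\sum\pm x^i\in(m/2)T$. This conclusion passes to the closure.

By Theorem 2.1, Theorem 2.2 applies to $T$ and to $T^\circ$ with $\beta_0=\beta_0(p,\tau)$. Thus
$$\begin{aligned}\log P(V^\circ,4\beta_0M)&\le\log P(V^\circ,\beta_0T)\le\beta_0\log P(T^\circ,V)\le\beta_0\log P(M^*,V),\\ \log P(V^\circ,4\beta_0M^*)&\le\log P(V^\circ/4,\beta_0T^\circ)\le\beta_0\log P(T,4V)\le\beta_0\log P(M,V).\end{aligned}$$
Any sufficiently large $\beta\ge4\beta_0$ has the required properties. ∎

Put $F=h_D+h^*$. Let $\bar h=\max(h_D,h^*)$ if $D$ is symmetric, and $\bar h=h_D$ otherwise. Lemmas 5.1 and 7.3 give
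$$F(8\beta t)\le3\beta\,h_D(t).\tag{13}$$

**Lemma 7.4** *For $b\ge40$ and $\Lambda=16(256\beta b)^2$,*
$$\log S(D,1)\ge\tfrac12\bar h(\Lambda)-4\beta\Big(\frac{F(1/\Lambda)}{\log b}+F(1/\Lambda)-F(\Lambda)+1\Big).$$

**Proof.** Let $x_1,\dots,x_m$ be a largest $B$-separated subset of $D$. Apply Proposition 5.1 to the pair $(B^\circ,K^\circ)$, with the points $x_i\in K$ as slopes. We obtain $\ell_i=\langle x_i,\cdot\rangle-c_i$ and $\phi=\max_i\ell_i$. For at least $m/2$ *good* indices we also obtain $u_i\in2B^\circ$ and $G_i\subset M^*$, which satisfy (7) with $K^\circ$ and $h^*$ in place of $B$ and $h$.

Fix a good index $i$. We bound the size of
$$A_i=\{j:\ \ell_j(u_i)\ge\phi(u_i)-2\}.$$
For $j\in A_i$ and $z\in G_i$ we have $\ell_j(u_i+z)+\ell_i(u_i-z)\le2\phi(u_i)+12$, so $\langle x_j-x_i,z\rangle\le14$. Also $x_j-x_i\in K$. With $V=2G_i+K^\circ$, we conclude that $x_j-x_i\in32V^\circ$.

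Add a $V$-separated subset of $M^*$ to a $K^\circ$-separated subset of $G_i$. The sums are distinct, lie in $2M^*$, and are $K^\circ$-separated. By Lemma 5.3 and (7),
$$\log P(M^*,V)\le R:=\kappa'h^*\big((16b)^{-2}\big)-\kappa h^*(2b^2)+h^*(1/4)-h^*(1)+\log4.$$
Using (2), (11) and Lemma 5.3, we get
$$|A_i|\le P(V^\circ,\beta M)\,P(32\beta M,B)\le N:=\exp\Big(\beta R+\kappa'h\big((256\beta b)^{-2}\big)\Big).$$

Join two distinct good indices if $j\in A_i$ or $i\in A_j$. This graph has average degree at most $2(N-1)$. By Turán's theorem it has an independent set of size at least $m/(4N)$. On that set, $c_i+\phi(u_j)-\langle x_i,u_j\rangle$ is zero for $i=j$ and exceeds 2 otherwise. Dividing by 2 shows that $S(D,1)\ge m/(4N)$.

Put $\lambda=\Lambda/2$ and $\delta=F(1/\lambda)-F(\lambda)$. Lemma 5.1 gives $h((256\beta b)^{-2})\le h_D(\lambda)+2\delta$. Since $\kappa'\le1$, we also have $R\le(\kappa'-\kappa)h^*(\lambda)+2\delta+\log4$. Finally, $\log m\ge h_D(\lambda)$ and $\kappa'-\frac12\le\kappa'-\kappa\le4/\log b$. Therefore
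$$\log S(D,1)\ge\tfrac12h_D(\lambda)-4\beta\big(F(\lambda)/\log b+\delta+1\big).\tag{14}$$
This proves the claim with $h_D$ in place of $\bar h$.

The type of the norm entered only through (11). If $D$ is symmetric, Lemma 7.3 shows that (14) also holds for the dual data. For those data, $S$ is unchanged, $h_D(t)$ becomes $h^*(2t)$, and $F(t)$ becomes $h^*(2t)+h_D(t/2)$. The last expression lies between $F(2t)$ and $F(t/2)$. This proves the claim with $h^*$ in place of $\bar h$. ∎

**Proposition 7.1** *For $0<\eta<1/2$ there is $C=C(\eta,p,\tau)$ such that, for all $D$ and $\varepsilon>0$,*
$$\log S(D,\varepsilon)\ge(\tfrac12-\eta)\,\bar h(C\varepsilon)-4\beta.$$

**Proof.** Choose $b$ so that $\gamma=1/\log b$ satisfies $36\beta^2\gamma\le\eta$. Choose integers $l$ and then $r$ with
$$2^l\ge8\beta\Lambda^2,\qquad \frac{(1+\gamma)^r}{3\beta}-1\ge q\,l(r+1).$$
Put $t_i=4\varepsilon2^{li}$, and define $C$ by $C\varepsilon=t_{r+1}$.

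Suppose first that $F(t_i)\le(1+\gamma)F(t_{i+1})$ for some $1\le i\le r$. Rescale so that $t_i=1/\Lambda$. Then $\varepsilon\le1$ and $t_{i+1}\ge8\beta\Lambda$. By (13),
$$F(1/\Lambda)\le6\beta h_D(\Lambda),\qquad F(1/\Lambda)-F(\Lambda)\le3\beta\gamma h_D(\Lambda).$$
Lemma 7.4 gives $\log S(D,\varepsilon)\ge(\frac12-\eta)\bar h(\Lambda)-4\beta$, and $\Lambda\le C\varepsilon$.

Otherwise, (13) gives $3\beta h_D(t_0)\ge F(t_1)\ge(1+\gamma)^rF(C\varepsilon)$. Hence
$$h_D(t_0)-h_D(t_{r+1})\ge q\,l(r+1)\,F(C\varepsilon).$$
There are $l(r+1)$ doublings between $t_0$ and $t_{r+1}$. So some $t\ge4\varepsilon$ satisfies $h_D(t)-h_D(2t)\ge qF(C\varepsilon)$. Lemma 7.2 then gives $\log S(D,\varepsilon)\ge F(C\varepsilon)-\log8$, which suffices. ∎

Combining this with Lemma 7.1 proves the lower bound.

**Theorem 7.1** *Let the norm have type $p>1$ with constant $\tau$, and let $0<\eta<1/2$. There is $C=C(\eta,p,\tau)$ such that, for every dimension, convex body $D$ and $\varepsilon>0$,*
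$$Q(D,\varepsilon)\ge Q'(D,\varepsilon)\ge C^{-1}P(D,C\varepsilon)^{1/2-\eta}.$$

**Corollary 7.1** *Let $B$ be the unit ball of a norm of type $p>1$ with constant $\tau$, and let $\eta>0$. There is $C=C(\eta,p,\tau)$ such that every symmetric convex body $K$ satisfies*
$$P(K,CB)\le P(B^\circ,K^\circ)^{1+\eta},\qquad P(B^\circ,CK^\circ)\le P(K,B)^{1+\eta}.$$

**Proof.** Take $D=K/2$. Proposition 6.1 holds in every norm, so it applies both to $D$ and to the dual data. Together with (3) and Proposition 7.1, this gives
$$\max(h,h^*)(C_1)\le(1+\eta/2)\min(h,h^*)(1)+C_1$$
for some $C_1=C_1(\eta,p,\tau)$. Let $C=AC_1$ with $A\ge1$. If $\max(h,h^*)(C)=0$, there is nothing to prove. Otherwise, packing a segment shows that $\max(h,h^*)(C_1)\ge\log A$. For large $A$ the additive term $C_1$ can then be absorbed into the left side, at the cost of replacing $\eta/2$ by $\eta$. ∎

### 7.2 The type assumption is necessary

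**Theorem 7.2** *Let $\mathcal N$ be a family of finite-dimensional normed spaces that is closed under subspaces and quotients. Exactly one of the following holds.*

1. *The members of $\mathcal N$ have a common type $p>1$ with a common constant. Then the bound of Theorem 7.1 holds uniformly on $\mathcal N$.*
2. *For all $\alpha>0$ and $C\ge1$ there are a member of $\mathcal N$, a symmetric convex body $D$ in it and $\varepsilon>0$ such that $Q(D,\varepsilon)<C^{-1}P(D,C\varepsilon)^\alpha$.*

**Proof.** By Theorem 7.1 the two cases exclude each other. Suppose the first fails. By Theorem 2.1, $\mathcal N$ contains a space within distance 2 of each $\ell_1^m$. Every finite-dimensional normed space is within distance 2 of a quotient of some $\ell_1^m$. It is therefore within distance 4 of a member of $\mathcal N$.

Theorem 2.3 now gives, for every $a\ge1$, a member of $\mathcal N$ with unit ball $B$, and a symmetric body $K$, such that
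$$P(K,aB)>P_*^{\,a},\qquad\text{where }P_*=P(B^\circ,K^\circ).$$
In particular $2K\not\subset B$, so $P_*\ge2$.

Take $D=K/2$ and $\varepsilon=64$, so that $\theta=1$ in Section 4.2. We bound the three quantities in (6).

- The slopes of a family counted by $\Pi(D,8)$ are $K^\circ$-separated, so $\Pi(D,8)\le P_*$.
- For $1\le j\le d$ there is $y_j\in B^\circ$ that is constant on $z_0,\dots,z_{j-1}$ and has $\langle y_j,z_j-z_0\rangle>1$. For $i<j$ we get $\langle y_i-y_j,z_i-z_0\rangle>1$, so $d\le P_*$.
- Packing a segment of $B^\circ$ gives $\operatorname{diam}D\le P_*$.

Thus $Q(D,64)=O(P_*^3)$. On the other hand, $P(D,64C)>P_*^{\,a}$ whenever $a\ge128C$. Taking $a$ large proves the second case. ∎

## 8 Discussion and concluding remarks

A stopping test that uses only Lipschitz minorants of $f$, such as cutting angles, needs at least $P(D,2\varepsilon)$ values already for $f=g=0$, since the sample points must form an $\varepsilon$-net. Using convexity reduces this count to about its square root in every norm. For norms of type $p>1$, neither subgradients nor randomization improve the exponent.

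Separate access to the components is essential. The cones used in the Lipschitz lower bound have the form $\|x-a\|-\max(\|x-a\|,2\varepsilon)$, so they are themselves DC with 1-Lipschitz components.

The results have the following limits.

- They count evaluations only. Steps 1 and 2 contain global problems on the explicit model, and Lemma 4.3 needs exact values at closely spaced points. We make no claim about running time or numerical stability.
- They allow a constant factor in the accuracy. The exponent $1/2$ is therefore most informative when $\log P(D,\varepsilon)$ varies slowly with $\varepsilon$. When it grows like a power of $1/\varepsilon$, the two bounds say that $\log Q$ and $\log P$ have the same order.
- We have not proved the bounds with $\eta=0$. For a fixed body and norm, however, the Euclidean inequality $|(x_i+y_i)-(x_j+y_j)|^2\ge4\langle x_i-x_j,y_i-y_j\rangle$ gives $\Pi(D,\varepsilon)=O(\varepsilon^{-n/2})$. By (6), Algorithm 3.1 then uses $O(\varepsilon^{-n/2}\log(1/\varepsilon))$ values as $\varepsilon\to0$.
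- Theorem 7.2 uses quotients. It does not decide whether the lower bound holds uniformly for the norms $\ell_1^n$ themselves.

## References

[1] S. Artstein, V. Milman and S.J. Szarek. Duality of metric entropy. *Annals of Mathematics*, 159:1313–1328, 2004.

[2] S. Artstein, V. Milman, S. Szarek and N. Tomczak-Jaegermann. On convexified packing and entropy duality. *Geometric and Functional Analysis*, 14:1134–1141, 2004.

[3] S. Arya, G.D. da Fonseca and D.M. Mount. Optimal area-sensitive bounds for polytope approximation. arXiv:2306.15648, 2023.

[4] F. Bachoc, T. Cesari and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977, 2021.

[5] B. Beauzamy. *Espaces d'interpolation réels: topologie et géométrie.* Lecture Notes in Mathematics 666, Springer, 1978.

[6] J. Bourgain, A. Pajor, S.J. Szarek and N. Tomczak-Jaegermann. On the duality problem for entropy numbers of operators. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, pages 50–63. Springer, 1989.

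[7] R.M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

[8] A. Ferrer, A. Bagirov and G. Beliakov. Solving DC programs using the cutting angle method. *Journal of Global Optimization*, 61:71–89, 2015.

[9] R. Horst and H. Tuy. *Global Optimization: Deterministic Approaches.* Springer, 1990.

[10] G.J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

[11] M. Naszódi, F. Nazarov and D. Ryabogin. Fine approximation of convex bodies by polytopes. *American Journal of Mathematics*, 142:809–820, 2020.

[12] OpenAI. Counterexamples to the duality conjecture for metric entropy. Preprint, github.com/openai/math, September 2026.

[13] F.M. Pirani. DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319, 2026.

[14] G. Pisier. Sur les espaces de Banach qui ne contiennent pas uniformément de $\ell^1_n$. *C. R. Acad. Sci. Paris*, 277:991–994, 1973.

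[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé V. École Polytechnique, 1981.

[16] G. Pisier. Holomorphic semi-groups and the geometry of Banach spaces. *Annals of Mathematics*, 115:375–392, 1982.

[17] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48:337–361, 1992.

[18] T. Tao and V. Vu. *Additive Combinatorics.* Cambridge University Press, 2006.
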